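\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Symmetry Transfer Survives Memorization:\\ A Large-Vocabulary Limit for Layer-Peeled Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layer-peeled model of next-token prediction, symmetric targets produce symmetric embeddings. A sampled corpus over a large vocabulary is far from symmetric, however, and the model can memorize it. We determine the geometry of the global minimizers in this situation. The corpus comes from a latent-variable source with bounded densities and finitely many token frequencies, and each context occurs a bounded number of times. With $m$ tokens, $n\gg m\log^3m$ contexts and width $d\gg\log^2m$, the logits and both normalized Gram matrices converge in mean absolute error. The limits are given by a maximum-entropy program with a spectral constraint, in which tokens are weighted by the subsampling rule of word2vec. Below an explicit threshold, and down to any inverse polynomial in $m$, the weight decay has no effect on the limits: lowering it only strengthens memorization. Every symmetry of the source passes to the limits, so cyclic sources give circulant geometry and two-transitive classes give a simplex equiangular tight frame. In the memorizing regime with equally frequent tokens, the limiting geometry is nonzero if and only if a positive fraction of the contexts have a nonuniform next-token law and occur at least twice.
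\end{abstract}

\section{Introduction}

Large language models arrange related tokens in regular shapes, such as circles and simplices. \citet{du2026} explained these shapes with a layer-peeled model, in which the output projection $W\in\R^{m\times d}$ and the context embeddings $H\in\R^{d\times n}$ are free variables. They proved that if the target matrix is exactly invariant under a cyclic or two-transitive group, and $d\ge m$, then the optimal geometry is circulant or a simplex equiangular tight frame (ETF). Their analysis concerns a few tokens with known target distributions. They left open what happens for an entire vocabulary, where $d<m$ and symmetry is not exact.

For an entire vocabulary, this is not a question about small perturbations. Symmetry belongs to the source of the text, while the model is fitted to a sample. A context that occurs twice has a target supported on at most two tokens. If its true next-token law is spread out, the two distributions are at total variation distance nearly one, and a cyclic shift of the target is typically absent from a corpus with $n\ll m^2$ contexts. Moreover, a model with free context embeddings and weak regularization reproduces these sparse targets. It is unclear whether such a model retains any of the geometry of the source.

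We show that it does, and we identify the geometry. Let $c_{ij}$ count the occurrences of token $i$ after context $j$. Put $N_j=\sum_ic_{ij}$ and $y_j=(c_{ij}/N_j)_i$. We study
\begin{equation}\label{eq:orig}
\min_{W,H}\ \sum_{j=1}^nN_j\,\mathcal L\bigl(\sigma(Wh_j),y_j\bigr)+\frac\lambda2\bigl(\|W\|_F^2+\|H\|_F^2\bigr),
\end{equation}
where $\sigma$ is the softmax and $\mathcal L$ is the cross-entropy. This is the weight-decay form of the program of \citet{du2026}, with each context weighted by its count. The counts come from a latent-variable source with bounded $N_j$, bounded densities and finitely many token frequencies. We take $n\gg m\log^3m$ and $d\gg\log^2m$, with $\lambda\sqrt{m/n}$ either fixed or small but at least inverse polynomial in $m$. Under these conditions (Assumptions~\ref{as:source} and~\ref{as:regime}), we obtain three findings for all global minimizers.

\medskip\noindent{\bf Finding I: The minimizers have an explicit limit.}
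Let $D_i$ be the expected count of token $i$, and let $\epsilon_i=\min\{1,\lambda/\sqrt{D_i}\}$. The model asymptotically assigns to token $i$ in context $j$ the probability
\[
\frac1{N_j}\Bigl[(1-\epsilon_i)c_{ij}+\Bigl(\sum_l\epsilon_lc_{lj}\Bigr)B_j(i)\Bigr].
\]
Thus a fraction $1-\epsilon_i$ of each count is memorized. The rest is spread according to a distribution $B_j$, which solves a convex maximum-entropy program. The logits and both Gram matrices converge in mean absolute error to limits computed from this solution. The weight $\epsilon_i$ is the retention probability in the subsampling heuristic of \citet{mikolov2013}, with count threshold $\lambda^2$.

\medskip\noindent{\bf Finding II: Below a threshold, weight decay does not affect the limit.}
Suppose that $\lambda$ stays below $\min_i\sqrt{D_i}$ by a constant factor. The normalized token vectors then have squared lengths of order $\log m$, which increase as $\lambda$ decreases. Inner products between distinct tokens stay of order one, and their limit is independent of $\lambda$.

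\medskip\noindent{\bf Finding III: Symmetry of the source is transferred, and two occurrences suffice.}
The limits are invariant under every symmetry of the source. In the regime of Finding~II they vanish if every context occurs once. For equally frequent tokens they are nonzero as soon as a positive fraction of informative contexts occur twice. For example, suppose that the vocabulary consists of $q$ equal topics, and each context draws $N$ tokens from one uniformly chosen topic. The normalized inner product of two tokens then converges to
\begin{equation}\label{eq:topics}
\log\bigl(1+q(\sqrt N-1)\bigr)\,\bigl(\mathbf 1\{\text{same topic}\}-1/q\bigr).
\end{equation}

The intuition is as follows. In the convex relaxation, weight decay bounds the operator norm of the residual matrix. Each unit of probability moved to unseen tokens gains about $\log m$ in entropy, so the optimum discounts the counts until sampling noise alone exhausts this bound. Any structure of the source that would raise the norm further must then be absorbed by the predictions on unseen tokens. The level of the sampling noise therefore takes over the role of $\lambda$.

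\subsection{Related Work}

Layer-peeled models \citep{fang2021,mixon2022} were introduced to explain neural collapse \citep{papyan2020}. Besides \citet{du2026}, the closest work is \citet{zhao2024}. For a fixed corpus, $d\ge m$ and $\lambda\to0$, they show that the logits converge in direction to a solution of a nuclear-norm max-margin problem. They solve that problem for perfectly symmetric supports and propose a heuristic proxy otherwise. We let the vocabulary grow and express the geometry through the source of the corpus. \citet{zhao2026} observe that strictly one-hot training eventually erases semantic geometry. Theorem~\ref{thm:sym} identifies how much repetition prevents this in our model.

\citet{karkada2026} and \citet{storan2026} derive harmonic geometry from invariant co-occurrence statistics, modeling embeddings as spectral factors of a co-occurrence matrix. Our source resembles the latent-variable model of the former paper, which obtains robustness from spectral perturbation bounds. Here the loss is the softmax cross-entropy on raw sparse counts.

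That noise can regularize an interpolating estimator is known for linear and kernel regression \citep{bartlett2020,liang2020}, under the name self-induced regularization \citep{bartlett2021}. The duality between penalized likelihood and relaxed maximum entropy is classical \citep{dudik2007}, as is its connection to count discounting \citep{goodman2004}. Our proofs also use the Pythagorean argument of \citet{csiszar1975}, the rank-deficiency certificate of \citet{journee2010}, and the standard storage of associations in random, nearly orthogonal vectors.

\subsection{Preliminaries}

\paragraph{Sampled corpus.}
The latent space is $[0,1)$ with Lebesgue measure. Tori, spheres and other standard atomless probability spaces can be identified with it. The vocabulary size $m$ is a power of two, and token $i$ is the cell $I_i=[(i-1)/m,i/m)$. A \emph{$k$-step function} is constant on each of the $k$ equal subintervals of $[0,1)$, where $k$ is always a power of two.

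The source is a random pair $(N,p)$, consisting of a positive integer and a probability density. Its law does not depend on $m$. Given $(N,p)$, draw $x_1,\dots,x_N$ independently from $p$ and put $X=(x_1,\dots,x_N)$. The corpus consists of independent copies $X_1,\dots,X_n$, and $c_{ij}$ is the number of entries of $X_j$ in $I_i$. The model sees only these counts. Let $\nu(x)=\E[Np(x)]$, so that the token at $x$ has expected count $n\nu(x)/m$.

\begin{assumption}[Source]\label{as:source}
We have $N\le N_{\max}$. The function $\nu$ is a positive $k_0$-step function, whose $k_0$ intervals we call bands. There is a constant $C_0$ such that, almost surely, $p(x)\le C_0\int_Jp$ for every band $J$ and $x\in J$.
\end{assumption}

When $\nu$ is constant, the last condition only asks that $p$ be bounded.

\paragraph{Layer-peeled model.}
Rescale $W$ by $(m/n)^{1/4}$ and $H$ by $(n/m)^{1/4}$, which preserves the logits. Write $w(x)$ for the rescaled row $w_i$ when $x\in I_i$, and $\En$ for the average over $j$. Then \eqref{eq:orig} is equivalent to minimizing
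\begin{equation}\label{eq:J}
\mathcal J=\En\Bigl[N_j\mathcal L(A_j,y_j)+\frac\theta2|h_j|^2\Bigr]+\frac\theta2\int|w|^2,
\qquad A_j=\sigma(Wh_j),\quad\theta=\lambda\sqrt{m/n}.
\end{equation}
Minimizers exist by coercivity. They satisfy $\int w=0$, because centering the rows preserves every $A_j$ and lowers the penalty.

\begin{assumption}[Regime]\label{as:regime}
As $m\to\infty$, we have $n/(m\log^3m)\to\infty$ and $d/\log^2m\to\infty$. In addition, either
\begin{itemize}
\item[(i)] $\theta>0$ is fixed, or
\item[(ii)] $m^{-b}\le\theta\le\theta_0$ for constants $b>0$ and $\theta_0<\min\sqrt\nu$.
\end{itemize}
\end{assumption}

We call (ii) the \emph{memorizing regime}. Put
\[
t=\log(m/\theta),\qquad\omega=\min\{1/\theta,\ \nu^{-1/2}\},\qquad\cM=\{x:\theta\omega(x)<1\}.
\]
Then $t\asymp\log m$, and $\theta\omega$ is the weight $\epsilon_i$ of the introduction. Neither $\omega$ nor $\cM$ depends on $m$. On $\cM$, we have $\omega^2\nu=1$ and $1-\theta\omega$ is bounded away from zero. In the memorizing regime, $\cM=[0,1)$ and $\omega=\nu^{-1/2}$.

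Constants $c,C>0$ depend only on the source and the constants in Assumption~\ref{as:regime}. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_3$ use Lebesgue measure in each token variable and $\En$ in each context index.

\section{The Large-Vocabulary Limit}

Let $B=(B_X)$ be a measurable family of probability densities on $[0,1)$. Define
\[
\Omega_X=\sum_{s=1}^N\omega(x_s),\qquad
S_X^Bf=\sum_{s=1}^N\omega(x_s)f(x_s)-\Omega_X\int fB_X .
\]
We also regard $S_X^B$ as a signed measure, and apply it coordinatewise to vector-valued functions. Note that $c\le\Omega_X\le C$. The \emph{limiting program} is
\begin{equation}\label{eq:limit}
\min_B\ \cD(B):=\E\Bigl[\Omega_X\int B_X\log B_X\Bigr]
\quad\text{s.t.}\quad\E(S_X^Bf)^2\le\int f^2\ \text{ for all bounded }f.
\end{equation}
By Lemma~\ref{lem:feasible} in the appendix, it has a feasible point $B^0$ with $c\le B^0\le C$.

\begin{theorem}[Solution of the Limiting Program]\label{thm:limit}
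Under Assumption~\ref{as:source}, program \eqref{eq:limit} has a minimizer $B^*$, unique up to null sets. Moreover, $\E\int|\log B_X^*|<\infty$.
\end{theorem}

\begin{proof}
We obtain $B^*$ as a limit of layer-peeled models with finitely many tokens.

\paragraph{Step 1 (A Pythagorean identity).}
Let $w(x)$ and $h_X$ be bounded vector-valued functions, and let $B'_X\propto\exp\ip{w(\cdot)}{h_X}$. Call $(w,h)$ \emph{balanced} if $h_X=S_X^{B'}w$ almost surely and $\E|h|^2=\int|w|^2$. For a balanced pair and any $B$,
\begin{equation}\label{eq:pyth}
\cD(B)-\cD(B')=\E\Bigl[\Omega\,\KL(B\|B')+\tfrac12|h-S^Bw|^2\Bigr]+\tfrac12\Bigl(\int|w|^2-\E|S^Bw|^2\Bigr).
\end{equation}
Indeed, the left side equals $\E[\Omega\,\KL(B\|B')]$ plus
\[
\E\Bigl[\Omega\int(B-B')\ip wh\Bigr]=\E\ip{h-S^Bw}h ,
\]
and completing the square gives \eqref{eq:pyth}.

\paragraph{Step 2 (Models with $k$ tokens).}
For $k\ge k_0$, minimize
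\[
\E\Bigl[\Omega_X\log\int e^{\ip w{h_X}}-\sum_s\omega(x_s)\ip{w(x_s)}{h_X}+\tfrac12|h_X|^2\Bigr]+\tfrac12\int|w|^2 .
\]
Here $w$ is a $k$-step function with values in $\R^{k+1}$, and $h_X$ depends only on which of the $k$ intervals contain the entries of $X$. We ignore patterns of probability zero. The problem is finite-dimensional and coercive, since its first two terms sum to at least $-\Omega_X\log k$. Let $(w^k,h^k)$ be a minimizer, with densities $B^k$. The first-order conditions show that this pair is balanced.

Choose a unit vector $\xi$ orthogonal to the $k$ values of $w^k$. It is also orthogonal to every $h_X^k$. For a $k$-step function $f$, move to $(w^k+\varepsilon f\xi,\ h^k+\varepsilon(S^{B^k}f)\xi)$. The objective changes by
\[
\tfrac12\varepsilon^2\Bigl(\int f^2-\E(S^{B^k}f)^2\Bigr)+O(\varepsilon^4).
\]
Hence $B^k$ satisfies the constraint in \eqref{eq:limit} for all $k$-step functions.

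\paragraph{Step 3 (Passage to the limit).}
If $B$ satisfies the constraint for $k$-step functions, then \eqref{eq:pyth} gives
\begin{equation}\label{eq:nested}
\cD(B)-\cD(B^k)\ge\E[\Omega\,\KL(B\|B^k)].
\end{equation}
Thus $\cD(B^k)$ is nondecreasing and is at most $\cD(B)$ for every feasible $B$, including $B^0$. By Pinsker's inequality, $B^k$ is Cauchy in $L^1$. Its limit $B^*$ satisfies the constraint for all step functions, and hence for all bounded $f$ by dominated convergence. Fatou's lemma gives $\cD(B^*)\le\lim\cD(B^k)$. Therefore $B^*$ is a minimizer and
\begin{equation}\label{eq:values}
\cD(B^k)\to\cD(B^*).
\end{equation}
By \eqref{eq:nested}, every minimizer is the limit of $B^k$, which proves uniqueness. Finally, \eqref{eq:nested} with $B=B^0$ bounds $\E\int|\log B^k|$ uniformly in $k$, and Fatou's lemma applies again.
\end{proof}

Define the limiting logits by
\[
z^*(x,X)=\log B_X^*(x)-\int\log B_X^* .
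\]
We will show that $z^*$ is square integrable. Then $(\cZ\phi)(x)=\E[z^*(x,X)\phi(X)]$ defines a Hilbert--Schmidt operator. Writing $\top$ for adjoints, let $K^*(x,x')$ and $G^*(X,X')$ be the kernels of
\[
K^*=(\cZ\cZ^\top)^{1/2},\qquad G^*=(\cZ^\top\cZ)^{1/2}.
\]
For a family $B$, abbreviate $B_{X_j},\Omega_{X_j},S^B_{X_j}$ to $B_j,\Omega_j,S_j$, and let $\omega_i$ be the value of $\omega$ on $I_i$. Define probability vectors $Q_j^B$ by
\begin{equation}\label{eq:Q}
Q_{ij}^B=y_{ij}-\frac\theta{N_j}S_j(I_i)=\frac{(1-\theta\omega_i)c_{ij}+\theta\Omega_jB_j(I_i)}{N_j},\qquad B_j(I_i)=\int_{I_i}B_j .
\end{equation}

\begin{theorem}[Optimal Embeddings for a Sampled Corpus]\label{thm:main}
Under Assumptions~\ref{as:source} and~\ref{as:regime}, $z^*$ is square integrable. For any choice of global minimizers of \eqref{eq:J}, the following quantities tend to zero in probability.
\begin{itemize}
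\item[(a)] Predictions: $\ \theta^{-1}\En\KL(Q_j^{B^*}\|A_j)$.
\item[(b)] Logits: $\ \En\int|\ip{w(x)}{h_j}-z^*(x,X_j)|\,dx$.
\item[(c)] Gram matrices:
\[
\iint|\ip{w(x)}{w(x')}-K^*(x,x')|\,dx\,dx',\qquad\frac1{n^2}\sum_{j\ne l}|\ip{h_j}{h_l}-G^*(X_j,X_l)|.
\]
\item[(d)] Lengths: $\ \int_\cM\bigl||w(x)|^2/t-\sqrt{\nu(x)}\bigr|\,dx$.
\end{itemize}
In the memorizing regime, $B^*$, $z^*$, $K^*$ and $G^*$ do not depend on $\lambda$.
\end{theorem}

Part (c) also describes principal components. Discard the $o(m)$ rows, and the matching columns, whose mean absolute error exceeds the square root of the overall error. By the Schur test, the remaining kernel converges to $K^*$ in operator norm.

\begin{proof}
Step~1 writes the objective as a duality gap, one for each feasible $B$. Step~2 builds a point of width $d$ with a small gap, and Step~3 draws consequences for minimizers. Step~4 applies them to $B^0$ to bound the Gram matrix, although its diagonal diverges. Steps~5 and~6 apply them to $B^*$ to identify the limits.

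We take the $X_j$ from one infinite sequence. By passing to subsequences, we may treat terms that vanish in probability as vanishing almost surely, and we denote them by $o(1)$.

\paragraph{Step 1 (The objective as a gap).}
Fix a feasible $B$ with $\cD(B)<\infty$, and write $Q_j=Q_j^B$. For any logit vector $z$,
\[
\mathcal L(\sigma(z),y_j)=\Ent(Q_j)+\KL(Q_j\|\sigma(z))-\ip{y_j-Q_j}z,
\]
where $\Ent$ is Shannon entropy. By \eqref{eq:Q}, $N_j\ip{y_j-Q_j}{Wh_j}=\theta\ip{S_jw}{h_j}$. Completing the square yields
\begin{equation}\label{eq:gap}
\begin{gathered}
\mathcal J=\En[N_j\Ent(Q_j)]+\theta\Delta_B,\\
\Delta_B:=\En\Bigl[\frac{N_j}\theta\KL(Q_j\|A_j)+\frac12|h_j-S_jw|^2\Bigr]+\frac12\Bigl(\int|w|^2-\En|S_jw|^2\Bigr).
\end{gathered}
\end{equation}
In particular, a minimizer of $\mathcal J$ minimizes $\Delta_B$ for every $B$.

\paragraph{Step 2 (A trial point that memorizes the corpus).}
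We claim that
\begin{equation}\label{eq:upper}
\min\Delta_B\le\cD(B)-\cD(B^*)+o(1).
\end{equation}
Fix $k$. Constants in this step may depend on it. We will use that $\beta_j:=\max_iB_j(I_i)$ satisfies
\begin{equation}\label{eq:beta}
\E\beta_j\le m^{-1/2}+\frac2{\log m}\E\int B\log B\,\mathbf 1\{B>\sqrt m\}=o(1/t).
\end{equation}

Let $d'=d-k-1$, and draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{\pm d'^{-1/2}\}^{d'}$. Put $a_i=\sqrt{t/\omega_i}$ if $I_i\subset\cM$, and $a_i=0$ otherwise. Let $R_j=\{i:c_{ij}>0,\ I_i\subset\cM\}$, and let $\Gamma_j$ be the Gram matrix of $(\xi_i)_{i\in R_j}$. The trial point is
\[
w_i=(w^k|_{I_i},\ a_i\xi_i),\qquad h_j=(h_{X_j}^k,\ v_j).
\]
If $\|\Gamma_j-I\|_{\rm op}\le1/2$, let $v_j\in\operatorname{span}\{\xi_i:i\in R_j\}$ solve
\[
a_i\ip{\xi_i}{v_j}=\log\frac{N_jQ_{ij}^{B^k}}{\theta\Omega_jB_j^k(I_i)}\qquad(i\in R_j).
\]
The right side is $t+O(1)$, because $B^k$ is bounded above and below. Hence $|v_j|^2\le Ct$. If $\|\Gamma_j-I\|_{\rm op}>1/2$, put $v_j=0$. By Hoeffding's inequality this event has probability at most $Ce^{-cd}$. On it, the bracket under $\En$ in $\Delta_B$ is $O(t/\theta)$, so its expected contribution is $o(1)$.

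We now bound the expectation over $\xi$ of each of the three terms in $\Delta_B$.

\smallskip\noindent\emph{The divergence.}
Up to a constant depending on $j$, the trial logits are $\log Q_{ij}^{B^k}+\zeta_{ij}$. Here $\zeta_{ij}=0$ for $i\in R_j$, and $\zeta_{ij}=a_i\ip{\xi_i}{v_j}$ otherwise. Conditionally on $(\xi_i)_{i\in R_j}$, we have $\E_\xi\zeta_{ij}=0$ and $\E_\xi e^{\zeta_{ij}}\le e^{Ct^2/d}$. The mass of $Q_j^{B^k}$ outside $R_j$ is at most $\theta\Omega_j/N_j$. Therefore
\begin{align*}
\E_\xi\KL(Q_j\|A_j)&=\KL(Q_j\|Q_j^{B^k})+\E_\xi\log\sum_iQ_{ij}^{B^k}e^{\zeta_{ij}}\\
&\le\frac{\theta\Omega_j}{N_j}\bigl(\KL(B_j\|B_j^k)+Ct^2/d\bigr),
\end{align*}
where the first term was bounded by the log-sum inequality.

\smallskip\noindent\emph{The context term.}
The last $d'$ coordinates of $h_j-S_jw$ equal
\[
\Bigl(v_j-\sum_{i\in R_j}c_{ij}\omega_ia_i\xi_i\Bigr)+\Omega_j\sum_iB_j(I_i)a_i\xi_i .
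\]
The second summand has expected squared length at most $Ct\beta_j$. Since $\omega_ia_i^2=t$, the equations for $v_j$ read $\ip{\xi_i}{v_j}=\omega_ia_i+O(t^{-1/2})$. If all $c_{ij}\le1$, the first summand thus has squared length at most $C(1/t+t\|\Gamma_j-I\|_{\rm op}^2)$, with expectation $O(1/t+t/d)$. Otherwise its squared length is $O(t)$, and such contexts have probability $O(1/m)$. By \eqref{eq:beta}, these coordinates contribute $o(1)$ in total.

\smallskip\noindent\emph{The token term.}
The last $d'$ coordinates contribute one half of
\[
\frac1m\sum_ia_i^2-\En\sum_ia_i^2S_j(I_i)^2
\le t\int_\cM\frac1\omega-t\,\En\sum_{I_i\subset\cM}\omega_ic_{ij}+Ct\,\En\beta_j ,
\]
where we used $S_j(I_i)^2\ge\omega_i^2c_{ij}-2\omega_ic_{ij}\Omega_j\beta_j$. The empirical average in the middle has mean $\int_\cM\omega\nu=\int_\cM1/\omega$ and variance $O(1/n)$. The right side is therefore $o(1)$.

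\smallskip
By the law of large numbers, the remaining terms converge to the right side of \eqref{eq:pyth} for $(w^k,h^k)$. Some choice of the $\xi_i$ thus gives $\Delta_B\le\cD(B)-\cD(B^k)+o(1)$. Letting $k\to\infty$ and using \eqref{eq:values} proves \eqref{eq:upper}.

\paragraph{Step 3 (Approximate optimality conditions).}
From now on, $(W,H)$ is a minimizer. Write
\[
z_j(x)=\ip{w(x)}{h_j},\qquad K(x,x')=\ip{w(x)}{w(x')}.
\]
The vectors $Q_j$ and $y_j$ are at total variation distance $O(\theta)$. Fano's inequality for a maximal coupling gives $\Ent(Q_j)-\Ent(y_j)\le C\theta t$. Since $\mathcal L(A_j,y_j)\ge\Ent(y_j)$, equations \eqref{eq:gap} and \eqref{eq:upper} imply $\|w\|_2^2\le Ct$.

Let $T$ map an $m$-step function $f$ to $(S_jf)_{j\le n}$. Let $\bar B_j$ be the cellwise average of $B_j$, and put $\alpha_j(x)=m\omega_ic_{ij}$ for $x\in I_i$. The adjoint of $T$ is
\begin{equation}\label{eq:adjoint}
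T^\top\phi=\En\bigl[\phi_j(\alpha_j-\Omega_j\bar B_j)\bigr].
\end{equation}
The vectors $\sqrt m\,(S_j(I_i))_i$ are independent and have squared length at most $Cm$. By feasibility, their second moment matrix is at most the identity. Lemma~\ref{lem:chernoff} shows that, with probability tending to one,
\[
\|T\|_{\rm op}^2\le1+\eta,\qquad\eta=C\sqrt{m\log m/n}=o(1/t).
\]
Hence $M=(1+\eta)I-T^\top T$ satisfies $0\preceq M\preceq2I$, and the last term of $\Delta_B$ equals $\frac12\ip w{Mw}-o(1)$.

Put $r=h-Tw$ and $e=w-T^\top h$. Then $e=Mw-\eta w-T^\top r$, so
\[
\|e\|_2^2\le C\ip w{Mw}+C\|r\|_2^2+o(1).
\]
For $x\in I_i$, define
\[
\tilde B_j(x)=\frac{mN_jQ_{ij}}{\theta\Omega_j},\qquad u_j(x)=\log\frac{mN_jA_{ij}}{\theta\Omega_j},\qquad\delta_j=u_j-\log\tilde B_j .
\]
We have $\tilde B_j\ge\bar B_j$, with equality outside the at most $N_{\max}$ cells observed in context $j$. With $\psi(s)=\exp(s)-1-s$, we also have $\frac{N_j}\theta\KL(Q_j\|A_j)=\Omega_j\int\tilde B_j\psi(\delta_j)$. Thus \eqref{eq:upper} gives
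\begin{equation}\label{eq:master}
\En\int\tilde B_j\psi(\delta_j)+\|r\|_2^2+\|e\|_2^2\le C\bigl(\cD(B)-\cD(B^*)\bigr)+o(1).
\end{equation}
Taking $B=B^*$ proves (a). We record three further facts. First, $\int\alpha_j=\Omega_j$. Second, $\En\alpha_j\to\omega\nu$ uniformly, by the scalar Chernoff bound and a union bound over tokens. Third, since $\int z_j=0$, we have $z_j=u_j+\kappa_j$ with $\kappa_j=-\int u_j$.

\paragraph{Step 4 (Bounding the Gram matrix).}
In this step take $B=B^0$, so that the right side of \eqref{eq:master} is bounded. The function $\log\tilde B_j$ is bounded outside a set of measure $O(1/m)$, on which it is $O(t)$. Also $\tilde B_j\ge c$, $|s|\le1+\psi(s)$ and $s_+^3\le6\psi(s)$. It follows that
\[
\|u_+\|_3+\|u\|_1+\|\kappa\|_1\le C.
\]
Let $\tilde w=T^\top h=w-e$. By \eqref{eq:adjoint} and $\bar B_j\le C$,
\[
\ip{w(x)}{\tilde w(x')}\le\underbrace{\En[u_j(x)_+\alpha_j(x')]}_{=:\,g(x,x')}+C\,\En|u_j(x)|+\En\bigl[|\kappa_j|(\alpha_j(x')+C)\bigr].
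\]
H\"older's inequality gives $g^3\le(\En\alpha_j(x'))^2\,\En[u_j(x)_+^3\alpha_j(x')]$, so $\|g\|_3\le C$. Each of the other two terms depends on only one variable and has bounded integral.

To turn this into a bound on a Gram kernel, let $v=(w+\tilde w)/2$. Then
\[
\ip{v(x)}{v(x')}=\tfrac12\ip{w(x)}{\tilde w(x')}+\tfrac12\ip{\tilde w(x)}{w(x')}+\tfrac14\ip{e(x)}{e(x')},
\]
and the last term is at most $(|e(x)|^2+|e(x')|^2)/8$. Lemma~\ref{lem:onesided} now gives $\|\int vv^\top\|_F\le C$. Since $ww^\top\preceq2vv^\top+\frac12ee^\top$, we conclude that
\begin{equation}\label{eq:L2}
\|K\|_2=\Bigl\|\int ww^\top\Bigr\|_F\le C,\qquad
\|z\|_2\le\|T\|_{\rm op}\|K\|_2+\|K\|_2^{1/2}\|r\|_2\le C.
\end{equation}

We can also prove (d) here. On observed cells in $\cM$ we have $\tilde B_j\asymp m/\theta$. On these cells, therefore, $\alpha_j\le C\tilde B_j$ and $z_j=t+\kappa_j+\delta_j+O(1)$. By \eqref{eq:master}, $\En\int_\cM\alpha_j|z_j-t|\le C$. Now
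\[
|w|^2=\En[z_j\alpha_j]-\En[z_j\Omega_j\bar B_j]+\ip we ,
\]
and the last two terms have $L^1$ norms $O(1)$ and $O(\sqrt t)$. Since $\En\alpha_j\to\omega\nu=\sqrt\nu$ on $\cM$, part (d) follows.

\paragraph{Step 5 (Convergence of the logits).}
For the rest of the proof take $B=B^*$, with $T,r,e,\tilde B,\delta$ defined accordingly. The right side of \eqref{eq:master} is now $o(1)$. By martingale convergence, $\En\int|\bar B_j-B_j^*|\to0$, and $B^*>0$ almost everywhere by Theorem~\ref{thm:limit}. Hence $\log\tilde B_j-\log B_j^*\to0$ in measure with respect to $\En\otimes dx$. Moreover, $\tilde B_j$ is eventually bounded below outside a set of arbitrarily small measure, so \eqref{eq:master} gives $\delta_j\to0$ in measure.

Let $V_j(x)=z_j(x)-z^*(x,X_j)$. It differs from $u_j-\log B_j^*$ by a constant depending on $j$. Thus $V_j(x)-V_j(x')\to0$ in measure. These differences are uniformly integrable, by \eqref{eq:L2}, the integrability of $z^*$ and the law of large numbers. They therefore tend to zero in $L^1$. Since $\int V_j=0$, this proves (b).

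For every $L>0$, part (b) and \eqref{eq:L2} give $\E\int\min\{|z^*|,L\}^2\le C$. So $z^*$ is square integrable.

\paragraph{Step 6 (Convergence of the Gram matrices).}
By feasibility, $f\mapsto S_X^{B^*}f$ extends to a contraction $\cS$ from $L^2[0,1)$ to the square-integrable functions of $X$. We compare $T$ with $\cS$.

\smallskip\noindent\emph{Fact 1. If $\phi(X)$ is bounded, then $\E\|T^\top\phi-\cS^\top\phi\|_2^2\to0$.}

The value of $T^\top\phi$ on $I_i$ is an average of $n$ independent copies of $m\phi(X)S_X^{B^*}(I_i)$. Its mean is the average of $\cS^\top\phi$ over $I_i$. Its variance is $O(m/n)$, by the constraint with $f=\mathbf 1_{I_i}$. Cell averages converge in $L^2$, which proves the fact.

\smallskip\noindent\emph{Fact 2. Let $F_m(x,\cdot)$ be an $m$-step function of $x$, whose second argument ranges over $[0,1)$ or over the contexts $X_l$. Suppose that $\|F_m\|_2\le C$ and $\|F_m-F\|_1\to0$ for a fixed square-integrable $F$. Then $\|TF_m-\cS F\|_1\to0$ in probability. Here both operators act on $x$, $\cS F$ is evaluated at the $X_j$, and pairs $j=l$ are omitted.}

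Put $\rho=\En[\alpha_j+\Omega_j\bar B_j]=2\En\alpha_j-T^\top1$. Then $\|Tf\|_1\le\int|f|\rho$ for $m$-step functions $f$. By Fact~1, $\rho$ converges in $L^2$, so $\limsup_m\|(\rho-L)_+\|_2\to0$ as $L\to\infty$. Choose a bounded $\tilde F$, a step function in $x$, at $L^2$ distance at most $\varepsilon$ from $F$. For large $m$ we have $T\tilde F=\cS\tilde F$ at every $X_j$. The expected $L^1$ distance between $\cS\tilde F$ and $\cS F$ is at most $\varepsilon$, and
\[
\|T(F_m-\tilde F)\|_1\le L\|F_m-\tilde F\|_1+\|(\rho-L)_+\|_2\,\|F_m-\tilde F\|_2 .
\]
Letting $m\to\infty$, then $\varepsilon\to0$, then $L\to\infty$ proves the fact.

\smallskip
The relations $w=T^\top h+e$ and $h=Tw+r$ give
\begin{align}
K(x,x')&=\bigl(T^\top z_\cdot(x)\bigr)(x')+\ip{w(x)}{e(x')},\label{eq:one}\\
z_j(x)&=\bigl(TK(\cdot,x)\bigr)_j+\ip{w(x)}{r_j},\label{eq:two}\\
\ip{h_j}{h_l}&=(Tz_l)_j+\ip{r_j}{h_l}.\label{eq:three}
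\end{align}
By \eqref{eq:L2}, the matrix $\int ww^\top$ has bounded operator norm. So does $\En h_jh_j^\top$, because $h=Tw+r$. Since $\|e\|_2$ and $\|r\|_2$ vanish, the last term in each line tends to zero in $L^2$.

By \eqref{eq:adjoint}, $T^\top$ is bounded on $L^1$, uniformly in $m$. In \eqref{eq:one} we may thus replace $z$ by $z^*$, approximate $z^*$ by bounded functions, and apply Fact~1 for each $x$. This shows that $K$ converges in $L^1$ to the kernel of $K^\infty:=\cZ\cS$. As a limit of Gram kernels, $K^\infty$ is symmetric and positive semidefinite.

Fact~2 and \eqref{eq:two} give $\cZ^\top=\cS K^\infty$. Hence $(K^\infty)^2=\cZ\cS K^\infty=\cZ\cZ^\top$, so $K^\infty=K^*$. Finally, Fact~2 and \eqref{eq:three} show that the context Gram matrix converges to the kernel of $\cS\cZ=\cS K^*\cS^\top$. This operator is positive semidefinite, and its square is $\cS K^*\cZ=\cZ^\top\cZ$. It therefore equals $G^*$, which proves (c).

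In the memorizing regime $\omega=\nu^{-1/2}$, so program \eqref{eq:limit} does not involve $\lambda$.
\end{proof}

\section{Symmetry Transfer from Samples}

A \emph{symmetry of the source} is an invertible measure-preserving map $g$ of $[0,1)$ such that $(N,p\circ g)$ has the same law as $(N,p)$. It need not preserve the sampled corpus.

\begin{theorem}[Structure of the Limiting Embeddings]\label{thm:sym}
Suppose that Assumptions~\ref{as:source} and~\ref{as:regime} hold.
\begin{itemize}
\item[(a)] For every symmetry $g$ of the source, almost everywhere,
\[
z^*(gx,gX)=z^*(x,X),\quad K^*(gx,gx')=K^*(x,x'),\quad G^*(gX,gX')=G^*(X,X').
\]
\item[(b)] If all cyclic shifts of $[0,1)$ are symmetries, then
\[
K^*(x,x')=\sum_{\ell\ge1}\gamma_\ell\cos\bigl(2\pi\ell(x-x')\bigr),\qquad\gamma_\ell\ge0,\quad\sum_\ell\gamma_\ell^2<\infty.
\]
\item[(c)] Suppose that $p$ is constant on each of $q$ classes of equal measure, and that the source is invariant under a two-transitive group of permutations of the classes. Then $K^*=\gamma(\mathbf 1\{\text{same class}\}-1/q)$ for some $\gamma\ge0$. If $\gamma>0$, the class means asymptotically form a simplex ETF.
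\item[(d)] In the memorizing regime, $K^*\ne0$ if and only if
\[
\mathbb P\bigl(N\ge2\text{ and }p/\sqrt\nu\text{ is not almost everywhere constant}\bigr)>0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), we have $\nu\circ g=\nu$, and $gX$ has the same law as $X$. Replacing $B_X(x)$ by $B_{gX}(gx)$ therefore preserves both the objective and the constraint in \eqref{eq:limit}. By uniqueness, this replacement fixes $B^*$. Hence $\cZ$ intertwines the two unitary actions of $g$, and $K^*$ and $G^*$ commute with them.

For (b), an operator that commutes with all shifts is diagonal in the Fourier basis. The formula follows because $K^*$ is real, positive semidefinite and Hilbert--Schmidt, and annihilates constants.

For (c), a map that acts as a mixing transformation inside each class is a symmetry. Its diagonal action is ergodic on every product of two classes, so $K^*$ is constant on each such product. Two-transitivity leaves one diagonal and one off-diagonal value, and centering relates the two.

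For (d), consider $B\equiv1$, which is the only zero of $\cD$. Since $S^B$ annihilates constants, it suffices to test feasibility on $f$ with $\int f=0$. For such $f$, the identity $\omega^2\nu=1$ gives
\[
\E(S^Bf)^2=\int f^2+\E\Bigl[N(N-1)\Bigl(\int\omega pf\Bigr)^2\Bigr].
\]
Thus $B^*\equiv1$, or equivalently $\cZ=0$, exactly when the stated probability is zero.
\end{proof}

The next result solves one source in closed form. It also shows, for cyclic sources, that the limiting predictions on unseen tokens approach the true law as contexts are repeated more often.

\begin{theorem}[Topic Sources and Cyclic Sources]\label{thm:examples}
Consider the memorizing regime with deterministic $N$.
\begin{itemize}
\item[(a)] Let $p$ be the uniform density on one of $q$ topics of equal measure, chosen uniformly. Then $B^*=(1-N^{-1/2})p+N^{-1/2}$, and $K^*$ is given by \eqref{eq:topics}.
\item[(b)] Let $p$ be a uniformly random cyclic shift of a density $p_0$, where $\log p_0$ has absolutely summable Fourier coefficients $b_\ell$. Then
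\[
\E\,\KL(B_X^*\|p)\le\frac2{\sqrt N}\sum_{\ell\ne0}|b_\ell|.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\nu=N$, $\omega=N^{-1/2}$ and $\Omega=\sqrt N$.

For (a), let $B'$ be the stated family. It is the family built in Lemma~\ref{lem:feasible}, so it is feasible. Put $\gamma=\log(1+q(\sqrt N-1))$. Let $w(x)\in\R^q$ be $\sqrt\gamma$ times the centered indicator vector of the topic of $x$, and let $h_X=w(x_1)$. Then
\[
B'_X\propto e^{\ip w{h_X}},\qquad S_X^{B'}w=h_X,\qquad\E|h|^2=\int|w|^2 .
\]
The pair is balanced, so \eqref{eq:pyth} gives $\cD(B)\ge\cD(B')$ for every feasible $B$. Hence $B^*=B'$ and $z^*(x,X)=\ip{w(x)}{w(x_1)}$. Since $x_1$ is uniform, $K^*(x,x')=\ip{w(x)}{w(x')}$.

For (b), define $S^p$ by using $p$ in place of $B_X$. Then $\E(S^pf)^2=\E\operatorname{Var}_p(f)\le\int f^2$. By Jensen's inequality, $\E[p\mid X]$ is feasible, and consequently $\E\int B^*\log B^*\le\E\int p\log p$. It follows that
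\[
\E\,\KL(B^*\|p)\le\E\int(p-B^*)\log p .
\]
For bounded $f$, the variable $\sqrt N\int(B^*-p)f=S^pf-S^{B^*}f$ has root mean square at most $2\|f\|_2$. Apply this to each nonconstant term of the Fourier series of $\log p$.
\end{proof}

\section{Conclusions}

For the sources and regimes considered here, symmetry transfer does not require symmetric training targets. A layer-peeled model that memorizes a sparse sample still acquires a deterministic geometry with every symmetry of the source. In the memorizing regime, the amplitude of this geometry is set by the source, including how often its contexts repeat, and not by the weight decay.

The sample size is optimal up to the factor $\log^3m$. If $n=o(m)$, almost all tokens are absent from the corpus and their rows can be permuted freely, so the minimizers cannot all approach a nonzero $K^*$. We do not know the behavior when $n$ is proportional to $m$. Our results concern global minimizers and averages over pairs, and they make no claim about a particular small set of tokens. Unbounded repetition, a full Zipf law and superpolynomially small weight decay also remain open.

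\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[A Bounded Feasible Family]\label{lem:feasible}
Under Assumption~\ref{as:source}, program \eqref{eq:limit} has a feasible point $B^0$ with $c\le B^0\le C$.
\end{lemma}

\begin{proof}
Let $p_x$ be the density $p$ conditioned on the band containing $x$. Put $\tau=N_{\max}^{-1/2}$ and
\[
B=(1-\tau)\sum_s\frac{\omega(x_s)}{\Omega_X}\,p_{x_s}+\tau .
\]
Then $\tau\le B\le C_0+1$. Since $S^B$ annihilates constants, it suffices to test $f$ with $\int f=0$. Writing $\bar f(x)=\int fp_x$, we have
\[
S^Bf=\sum_s\omega(x_s)(f-\bar f)(x_s)+\tau\sum_s\omega(x_s)\bar f(x_s).
\]
Condition on $(N,p)$ and on the bands containing the $x_s$. The first sum then has independent centered terms, and the second is constant. By Cauchy--Schwarz and $\tau^2N\le1$,
\[
\E(S^Bf)^2\le\E\sum_s\omega(x_s)^2\bigl[(f-\bar f)^2+\bar f^2\bigr](x_s)=\int\omega^2\nu f^2\le\int f^2 .
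\]
This $B$ depends on $p$ as well as $X$. The family $B^0_X=\E[B\mid X]$ satisfies the same bounds and is feasible by Jensen's inequality.
\end{proof}

\begin{lemma}[One-Sided Bounds for Gram Kernels]\label{lem:onesided}
Let $v:[0,1)\to\R^d$ be bounded and measurable. Suppose that
\[
\ip{v(x)}{v(x')}\le g(x,x')+\varphi(x)+\varphi(x')
\]
with $g,\varphi\ge0$. Then $\|\int vv^\top\|_F\le C(\|g\|_3+\|\varphi\|_1)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
By scaling, assume $\|g\|_3+\|\varphi\|_1\le1$. Let $E_0=\{\varphi\le1\}$ and $E_\ell=\{2^{\ell-1}<\varphi\le2^\ell\}$ for $\ell\ge1$. Their measures $\mu_\ell$ satisfy $\sum_\ell2^\ell\mu_\ell\le3$. Write $K(x,x')=\ip{v(x)}{v(x')}$. As in the Schur product theorem,
\[
\iint_{E_\ell^2}K^3=\Bigl|\int_{E_\ell}v^{\otimes3}\Bigr|^2\ge0,
\qquad\text{so}\qquad
\iint_{E_\ell^2}|K|^3\le2\iint_{E_\ell^2}K_+^3 .
\]
On $E_\ell^2$ we have $K_+\le g+2^{\ell+1}$. H\"older's inequality now gives
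\[
\Bigl\|\int_{E_\ell}vv^\top\Bigr\|_F=\|K\|_{L^2(E_\ell^2)}\le\mu_\ell^{1/3}\|K\|_{L^3(E_\ell^2)}\le2\bigl(\mu_\ell^{1/3}+2^{\ell+1}\mu_\ell\bigr).
\]
Sum over $\ell$, using the triangle inequality and $\mu_\ell\le3\cdot2^{-\ell}$.
\end{proof}

\begin{lemma}[Matrix Chernoff Inequality]\label{lem:chernoff}
Let $v_1,\dots,v_n\in\R^m$ be independent, with $|v_j|^2\le R$ and $\E v_jv_j^\top\preceq I$, where $R\ge1$. For $0<\eta\le1$,
\[
\mathbb P\Bigl(\lambda_{\max}\Bigl(\frac1n\sum_jv_jv_j^\top\Bigr)\ge1+\eta\Bigr)\le m\exp\Bigl(-\frac{\eta^2n}{3R}\Bigr).
\]
\end{lemma}

This is Theorem~1.1 of \citet{tropp2012}, applied after adding the deterministic summands $I-\E v_jv_j^\top$ so that the total mean is $nI$.

\end{document}
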